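# A Sharp Topology-Driven Threshold for Deterministic Consistency Estimation in Geo-Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Adaptive schemes for geo-decentralized federated learning (FL) tune the synchronization interval using the system consistency, the average distance of the $N$ local models from their mean. A coordination node estimates it from short reports by servers that see only neighboring models. This paper asks how accurate the estimate can be for worst-case models in $\mathbb R^d$, over all deterministic interactive protocols. We prove that every connected network has a critical approximation factor. Above it, reports of length independent of $d$ suffice. Below it, the number of bits must grow linearly in $d$, with a constant depending on the network and the factor. For the root-mean-square consistency after one model exchange, the critical factor is $\sqrt{(1+\alpha^*)/(1-\alpha^*)}$, where $\alpha^*$ is the fastest linear averaging rate of the two-hop graph. On $\Delta$-regular networks of sufficiently large girth, with $\Delta\ge3$ fixed, every fixed factor between $1$ and $\Delta/(\Delta-2)$ costs $\Theta(Nd)$ bits for large $d$. On non-bipartite Ramanujan networks, one scalar per server attains every larger factor for the root-mean-square metric. The main tool is a Gaussian comparison inequality for observers with overlapping views.

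**INDEX TERMS** Federated learning, consensus distance, communication complexity, network topology, reverse hypercontractivity.

## I. INTRODUCTION

In geo-decentralized FL, edge servers alternate between local training and averaging with their neighbors. The time they can spend between synchronizations depends on how far their models have drifted apart. Chen et al. [1] measure this drift by the system consistency and use it to optimize the synchronization interval under a deadline.

No participant can compute this metric, because nobody holds the mean model. In [1], servers therefore report distances to their neighbors, and a coordination node bounds the remaining distances by shortest paths. The reports are a few real numbers, whatever the model size.

This design raises a question: *how accurately can a coordination node know the system consistency without receiving data proportional to the model size?* Servers could report much more than distances. Each holds several complete models, their views overlap, and they could answer adaptive queries. We show that for deterministic protocols in high dimension, none of this improves on the distances between pairs of models that some server holds together.

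Our contributions are as follows.

- We prove a Gaussian comparison inequality for overlapping views. Its exponent depends on a chromatic number and two eigenvalue bounds, and otherwise on neither $N$ nor $d$ (Theorem 1).
- For every connected network, we identify the factor at which the deterministic cost changes from bounded in $d$ to linear in $d$. Below this factor, on a fixed network, randomized protocols with small failure probability $\delta$ cost $\Theta(\min\{d,\log(1/\delta)\})$ bits for large $d$ (Theorem 2).
- We evaluate the critical factor exactly for the root-mean-square metric (Theorem 3). For the metric of [1], we evaluate it up to a factor depending only on the maximum degree (Theorem 4). The shortest-path rule loses a factor $\Omega(\log N)$ on bounded-degree expanders when $d\ge N$.
- On regular networks of large girth and in high dimension, we show that beating an explicit factor deterministically costs a constant number of bits per model parameter (Theorem 5).

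Section II reviews earlier work and Section III states the problem. Section IV gives the thresholds, Section V the protocols, and Section VI examples. Section VII concludes, and the Appendix contains the proofs.

## II. RELATED WORK

### A. CONSISTENCY ESTIMATION IN FEDERATED LEARNING

Shortest-path estimates appear in [1] and in Liao et al. [2]. Kong et al. [3] control the root-mean-square consistency and bound it through the local gossip residual and the spectral gap. Theologitis et al. [4] trigger synchronization using either a randomized sketch or a deterministic one-sided bound. These works analyze particular estimators. To our knowledge, none gives a lower bound valid for all protocols. Table 1 summarizes the comparison.

**TABLE 1.** Methods for estimating consistency.

| Approach | Information used | Guarantee |
|---|---|---|
| Shortest paths [1], [2] | Link distances | Upper bound |
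| Gossip residual [3] | Neighboring models | Spectral upper bound |
| Dynamic averaging [4] | Own model and a common projection | Upper bound, probabilistic for sketches |
| This paper | All visible models, with interaction | Optimal factor and a lower bound for all protocols |

### B. COMMUNICATION BOUNDS AND GRAPH REALIZATIONS

Hadar et al. [5] determine the cost of estimating a correlation between two parties. For disjoint views, inequalities like Theorem 1 follow from Borell's reverse hypercontractivity [6] and its multivariate form by Chen, Dafnis and Paouris [7]. Those results concern functions of disjoint blocks of variables. Overlapping views instead produce cylinder intersections [8]. Our proof combines Slepian's covariance interpolation [9] with a conditional form of the standard bound on the Gaussian barycenter of a set (see [10]).

The fastest averaging rate is due to Xiao and Boyd [11]. Duality between Laplacian eigenvalue optimization and Euclidean realizations is developed in [12], [13], and the duality step in Theorem 3 is of this standard kind. Theorem 4 uses projection and sweeping arguments from the study of vertex expansion [14], [15]. Theorem 5 is related to Alon–Boppana bounds for weighted graphs [16], which constrain matrices. Our bound constrains arbitrary protocols.

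## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. CONSISTENCY METRICS

Let $G$ be a connected network of $N\ge2$ servers. A *snapshot* is a matrix $w\in\mathbb R^{N\times d}$ whose rows $w_i$ are the models being exchanged. With $\bar w$ their mean, define

$$C(w)=\frac1N\sum_i\|w_i-\bar w\|,\qquad \Xi(w)=\Big(\frac1N\sum_i\|w_i-\bar w\|^2\Big)^{1/2}.$$

The first is the metric of [1], [2], and the second is that of [3]. We write $f$ for either one. Both are seminorms, and $C\le\Xi$. We allow every snapshot, since each occurs at the first synchronization for suitable quadratic losses.

Put $J=\mathbf 1\mathbf 1^{\mathsf T}/N$ and $\Pi=I-J$. Matrix norms are spectral unless marked otherwise.

### B. OBSERVATION AND REPORTING MODEL

Observer $k$ knows the models indexed by a set $S_k$, its *view*. Two distinct servers are adjacent in the *visibility graph* $H$ if some view contains both. We assume that $H$ is connected, and write $h$ for its maximum degree and $\chi$ for its chromatic number. There are two main cases.

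1) *Link views.* Each link observes its endpoints, so $H=G$.

2) *Views after $r$ exchanges.* Server $k$ knows all models within $r$ hops. Then $H=G^{2r}$, the graph joining servers at distance at most $2r$. This covers arbitrary messages sent over the links for $r$ rounds. The setting of [1] has $r=1$.

Reports are written on a public board, which includes reporting to a coordination node as a special case. The board determines who writes next. Each bit is a Borel function of the writer's view and the board, and the final board determines the answer. The *cost* $b$ is the maximum total number of bits written. A randomized protocol may also use free shared coins.

### C. PROBLEM FORMULATION

Given $\theta>0$ and $\kappa>1$, a *$\kappa$-test* must answer LOW if $f(w)\le\theta$ and HIGH if $f(w)\ge\kappa\theta$. A randomized test may fail with probability $\delta$ on each such input. By scaling, the least cost does not depend on $\theta$.

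An estimate satisfying $f\le\hat f\le\kappa' f$ gives a $\kappa$-test for every $\kappa>\kappa'$. Lower bounds for tests therefore apply to estimators. We ask for which $\kappa$ the cost can stay bounded as $d$ grows.

## IV. THRESHOLD ANALYSIS

### A. DEFINITIONS AND METRICS

*Definition 1 (Critical Factor):* Let $\kappa_f(H)$ be the supremum of $f(w)/f(v)$ over snapshots of any dimension such that $f(v)>0$ and $\|w_i-w_j\|=\|v_i-v_j\|$ for every edge $ij$ of $H$.

*Definition 2 (Averaging Rate [11]):* Let $\alpha^*(H)$ be the minimum of $\|W-J\|$ over symmetric $W$ with $W\mathbf 1=\mathbf 1$ and $W_{ij}=0$ for distinct nonadjacent $i,j$. Negative weights are allowed.

*Definition 3 (Bottleneck Ratio):* Let $\Gamma(H)$ be the maximum of $\min\{|U_1|,|U_2|\}/|S|$ over partitions $U_1\cup S\cup U_2$ of the servers with $U_1,U_2$ nonempty and no edge of $H$ between them. Set $\Gamma=0$ if $H$ is complete.

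A set of snapshots is *local* if its indicator is $\prod_k\phi_k(w_{S_k})$ with Borel $\phi_k\in\{0,1\}$. The inputs producing a given final board form a local set, since each bit imposes a condition on one view.

For $X\succeq0$, let $\gamma_X$ be the law of a snapshot with independent $\mathcal N(0,X)$ columns. Let $f[X]$ be the value of $f$ at any snapshot with Gram matrix $X$. Thus

$$C[X]=\frac1N\sum_i\sqrt{(\Pi X\Pi)_{ii}},\qquad \Xi[X]=\sqrt{\operatorname{tr}(\Pi X\Pi)/N}.$$

### B. THE COMMUNICATION THRESHOLD

The analysis has two steps.

*Step 1: Compare Gaussian snapshots (Theorem 1).* Changing correlations that no observer sees changes the probability of a board by at most a fixed power.

*Step 2: Apply concentration (Lemma 1 and Theorem 2).* Under a Gaussian law, atypical values of $f$ are exponentially rare in $d$. A short board cannot be that rare.

**Theorem 1:** Let the symmetric matrices $X,X'$ agree on the diagonal and on the edges of $H$. Suppose $X,X'\succeq sI$ and $X-X'\preceq\Lambda I$, with $s,\Lambda>0$. Then, for every $d$ and every local set $R$,

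$$\gamma_{X'}(R)\ge\gamma_X(R)^K,\qquad K=\exp(\chi\Lambda/s).\tag{1}$$

*Proof:* See Appendix A. ∎

**Lemma 1:** In the setting of Theorem 1, suppose also that $\Pi X\Pi,\ \Pi X'\Pi\preceq\Lambda I$ and that $f[X]\ge\kappa(f[X']+3\epsilon)$ for some $\epsilon>0$. If $d\ge\sqrt\Lambda/\epsilon$, every $\kappa$-test with failure probability $\delta\ge0$ has

$$b\ \ge\ \frac1K\log_2\frac1{\delta+\exp(-Nd\epsilon^2/(2\Lambda))}-1.\tag{2}$$

*Proof:* See Appendix B. ∎

**Theorem 2:** Let $f\in\{C,\Xi\}$ and $0<\eta\le1$.

(a) If $\kappa\ge(1+\eta)\kappa_f(H)$, there is a deterministic $\kappa$-test using $O(\log(N/\eta))$ bits per edge of $H$, for every $d$.

(b) If $1<\kappa<\kappa_f(H)$, there are $c,d_0>0$, depending only on $H,f,\kappa$, such that for $d\ge d_0$ every $\kappa$-test with failure probability $\delta$ has
$$b\ge c\min\{d,\log_2(1/\delta)\}-2.$$
In particular, deterministic tests have $b\ge cd-2$.

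(c) If $\kappa\ge1+\eta$, there is a deterministic $\kappa$-test with $b\le Nd(3+2h/\eta)$. For $0<\delta<1/2$, there is a randomized one with $b=O(Nh\eta^{-3}\log(N/\delta))$.

*Proof:* See Appendix C. ∎

### C. ANALYSIS OF THE CRITICAL FACTOR

1) *Relationship to the Averaging Rate.* The best accuracy for $\Xi$ is determined by the fastest averaging on the visibility graph.

**Theorem 3:** We have
$$\kappa_\Xi(H)=\sqrt{\frac{1+\alpha^*(H)}{1-\alpha^*(H)}}.\tag{3}$$
If $\kappa\ge(1+\eta)\kappa_\Xi(H)$ with $0<\eta\le1$, there is a deterministic $\kappa$-test for $\Xi$ in which each observer sends at most one number of $O(\log(N/\eta))$ bits.

*Proof:* See Appendix D. ∎

2) *Relationship to Vertex Separators.* The metric $C$ is governed by a different graph parameter.

**Theorem 4:** We have
$$\max\{1,\Gamma(H)\}\le\kappa_C(H)\le4\big(1+\Gamma(H)\big)\sqrt{\pi\ln(2h)}.\tag{4}$$
If $1<\kappa\le\Gamma(H)/4$, every deterministic $\kappa$-test for $C$ has $b\ge d$, for every $d$.

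*Proof:* See Appendix E. ∎

3) *Relationship to Degree and Number of Exchanges.* On locally tree-like networks, the lower bound is linear in $N$ as well. A $\Delta$-regular graph is *non-bipartite Ramanujan* if all adjacency eigenvalues except the largest lie in $[-2\sqrt{\Delta-1},2\sqrt{\Delta-1}]$.

**Theorem 5:** Fix $\Delta\ge3$ and $r\ge1$. Let $G$ be connected and $\Delta$-regular, with views after $r$ exchanges, and put
$$\kappa_0=\frac{(\Delta-1)^r+1}{(\Delta-1)^r-1}.$$

(a) For $1<\kappa<\kappa_0$ there are $c,g_0,d_0>0$, depending only on $\Delta,r,\kappa$, with the following property. If $G$ has girth at least $g_0$ and $d\ge d_0$, the least cost of a deterministic $\kappa$-test, for $C$ or for $\Xi$, lies between $cNd$ and $Nd/c$.

(b) If $G$ is non-bipartite Ramanujan, then $\kappa_\Xi(G^{2r})\le\kappa_0$.

*Proof:* See Appendix F. ∎

Non-bipartite Ramanujan graphs of arbitrarily large girth exist when $\Delta-1$ is a prime congruent to $1$ modulo $4$ [17]. Along such families, the cost of testing $\Xi$ drops at $\kappa_0$ from $\Theta(d)$ to $O(\log N)$ bits per server.

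## V. DESIGN OF OPTIMAL CONSISTENCY TESTS

Normalize $\theta=1$, and assign each edge of $H$ to one observer that sees both endpoints. Neither test below is interactive.

### A. UNFOLDING TEST FOR EITHER METRIC

**Algorithm 1**

1. Cover $[0,N^2]$ by closed cells of length $\eta^2/(4N)$.
2. For each assigned edge $ij$, report a cell containing $\|w_i-w_j\|^2$, or report overflow if this number exceeds $N^2$.
3. Answer HIGH if there is an overflow, or if some snapshot $v$ of any dimension fits all reported cells and has $f(v)\ge\kappa$. Otherwise answer LOW.

Step 3 is a convex feasibility problem: $f[X]$ is concave, and the cells are linear constraints on $X\succeq0$. It is a form of maximum variance unfolding [12].

### B. ONE-SCALAR TEST FOR THE ROOT-MEAN-SQUARE METRIC

Let $W$ attain $\alpha^*=\alpha^*(H)$, and define
$$\ell(w)=\frac1N\sum_{ij\in E(H)}W_{ij}\|w_i-w_j\|^2.\tag{5}$$

**Algorithm 2**

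1. Each observer with assigned edges computes its share of (5).
2. It reports overflow if the share exceeds $N$ in absolute value. Otherwise it rounds the share to the nearest multiple of $\eta/N^2$ and reports it.
3. Answer HIGH if there is an overflow or the reports sum to more than $1+\alpha^*+\eta$. Otherwise answer LOW.

## VI. EXAMPLES AND DISCUSSION

The values below are derived analytically. No training experiments are reported.

### 1) RINGS

Let $G$ be a ring with even $N\ge6$, and put $y_k=1-\cos(2\pi k/N)$. By convexity, an optimal $W$ can be taken circulant. The eigenvalues of $I-W$ are then $\psi(y_k)$, where $\psi(0)=0$. The polynomial $\psi$ is linear for link views and at most quadratic after one exchange. By (3), $\kappa_\Xi^2$ is the least value of $\max_{k\ne0}\psi(y_k)/\min_{k\ne0}\psi(y_k)$ with these values positive.

Since $\psi(y)/y$ is affine, each $\psi(y_k)$ with $k\ne0$ is a nonnegative combination of $\psi(y_1)$ and $\psi(2)$. The best quadratic therefore makes these two values equal. Hence
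$$\kappa_\Xi(G)=\frac1{\sin(\pi/N)},\qquad \kappa_\Xi(G^2)^2=\max_k\frac{y_k(2+y_1-y_k)}{2y_1}.$$

For the ten-server ring used in [1], these factors are about $3.24$ and $1.74$. The gossip residual $\|(I-A)w\|_F$, for a mixing matrix $A$ with equal link weights, achieves only $2/y_1\approx10.47$.

### 2) THE SHORTEST-PATH RULE

For a single snapshot, the rule of [1], [2] gives link $ij$ the length $\|w_i-w_j\|$ and returns $\hat C=N^{-2}\sum_{i,j}\operatorname{dist}(i,j)$. Let $d\ge N$, and let $\bar\ell$ be the mean hop distance over all $N^2$ ordered pairs.

Orthonormal models give $\hat C/C\ge\sqrt2\,\bar\ell$. If all models coincide except the one at a leaf of a spanning tree, then $\hat C=C$. After scaling these two snapshots to the same $\hat C$, we see that no function of $\hat C$ is a $\kappa$-test with $\kappa\le\sqrt2\,\bar\ell$. In particular, rescaling the estimate cannot help.

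On bounded-degree expanders, $\bar\ell=\Omega(\log N)$ and $\Gamma(G)=O(1)$. By Theorem 4, Algorithm 1 achieves a constant factor from the same link distances.

### 3) RAMANUJAN NETWORKS

For $r=1$, we have $\kappa_0=\Delta/(\Delta-2)$. Let $V_k$ be the mean squared distance of the models of the neighbors of $k$ from their own mean. With $B$ the adjacency matrix, $\sum_kV_k=\operatorname{tr}\big(w^{\mathsf T}(I-B^2/\Delta^2)w\big)$. On a non-bipartite Ramanujan network this gives
$$(1-2/\Delta)^2\,\Xi^2\le\frac1N\sum_kV_k\le\Xi^2.$$
Thus each server need only report the variance among its neighbors. When the girth and dimension are large, any fixed deterministic improvement costs $\Omega(Nd)$ bits.

## VII. CONCLUSION

We determined the approximation factor above which system consistency can be tested deterministically with dimension-free reports, and proved that every smaller factor requires linearly many bits. Three limitations remain. The constants in Theorems 2(b) and 5(a) contain $1/K$, which can be exponentially small, so these bounds are asymptotic and may be uninformative at practical sizes. The bound $b\ge d$ in Theorem 4 has no such loss. We also do not settle the cost exactly at $\kappa=\kappa_f(H)$, or whether the factor $\sqrt{\ln(2h)}$ in (4) is necessary.

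## APPENDIX

### A. PROOF OF THEOREM 1

**Lemma 2:** Let $Q$ be local and $q=\gamma_I(Q)$. Let $D\succeq-\Lambda I$ be symmetric and vanish on the diagonal and on the edges of $H$. Then, with $0\ln(1/0)=0$,
$$\mathbb E_{z\sim\gamma_I}\Big[1_Q(z)\sum_{i,j}D_{ij}\langle z_i,z_j\rangle\Big]\ge-2\chi\Lambda\,q\ln(1/q).$$

*Proof:* Assume $q>0$, and let $\nu$ be $\gamma_I$ conditioned on $Q$. Let $\phi^{(i)}$ be the product of the factors of $1_Q$ whose views contain $i$. Integrating over a standard Gaussian row $z_i$, define
$$m_i=\frac{\int z_i\,\phi^{(i)}\,d\gamma(z_i)}{\int\phi^{(i)}\,d\gamma(z_i)},$$
with $m_i=0$ if the denominator vanishes. This is the conditional mean of $z_i$ under $\nu$ given all other rows, so it is square-integrable under $\nu$. It depends only on the rows indexed by neighbors of $i$ in $H$.

Let $i\ne j$ be nonadjacent. Condition first on all rows but $i$, and then on all rows but $j$. Since $m_i$ does not depend on $z_j$,
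$$\mathbb E_\nu\langle z_i,z_j\rangle=\mathbb E_\nu\langle m_i,z_j\rangle=\mathbb E_\nu\langle m_i,m_j\rangle.$$
Only such pairs occur in the sum, so
$$\mathbb E_\nu\sum_{i,j}D_{ij}\langle z_i,z_j\rangle=\mathbb E_\nu\sum_{i,j}D_{ij}\langle m_i,m_j\rangle\ge-\Lambda\sum_i\mathbb E_\nu\|m_i\|^2.\tag{6}$$

For an independent set $U$ of $H$, put $Z=\sum_{i\in U}\big(\langle m_i,z_i\rangle-\|m_i\|^2/2\big)$. The vectors $m_i$ with $i\in U$ depend only on rows outside $U$. Integrating first over the rows in $U$ gives $\mathbb E_{\gamma_I}e^Z=1$. Also $\mathbb E_\nu\langle m_i,z_i\rangle=\mathbb E_\nu\|m_i\|^2$. By Jensen's inequality,
$$\frac12\sum_{i\in U}\mathbb E_\nu\|m_i\|^2=\mathbb E_\nu Z\le\ln\mathbb E_\nu e^Z\le\ln(1/q).$$
Sum over the $\chi$ color classes, substitute in (6), and multiply by $q$. ∎

To prove the theorem, we may assume that $R$ has positive Lebesgue measure. Put $D=X'-X$, $X_t=X+tD$ and $p(t)=\gamma_{X_t}(R)$. Then $p$ is positive and smooth on $[0,1]$.

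Fix $t$ and draw $u\sim\gamma_{X_t-sI}$. The set $Q_u=\{z:u+\sqrt s\,z\in R\}$ is local. Write $q_u=\gamma_I(Q_u)$, so that $\mathbb E q_u=p(t)$. For small $|a|$,
$$p(t+a)=\mathbb E_u\,\gamma_{I+aD/s}(Q_u).$$

Differentiate the Gaussian density at $a=0$. Its derivative has an integrable bound independent of $u$, and the determinant contributes nothing because $\operatorname{tr}D=0$. Lemma 2 and the concavity of $q\ln(1/q)$ give
$$p'(t)=\frac1{2s}\mathbb E_u\mathbb E_z\Big[1_{Q_u}\sum_{i,j}D_{ij}\langle z_i,z_j\rangle\Big]\ge-\frac{\chi\Lambda}s\,p(t)\ln\frac1{p(t)}.$$
Thus $\Phi=\ln(1/p)$ satisfies $\Phi'\le(\chi\Lambda/s)\Phi$. Integrating gives $\Phi(1)\le K\Phi(0)$, which is (1). ∎

### B. PROOF OF LEMMA 1

We use two standard facts [18]. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. Each one-sided deviation of size $t$ from its mean has probability at most $e^{-t^2/(2L^2)}$.

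Since $f(w)\le\|\Pi w\|_F/\sqrt N$, the map $z\mapsto f(X^{1/2}z)$ is $\sqrt{\Lambda/N}$-Lipschitz. A one-sided deviation of $\epsilon\sqrt d$ therefore has probability at most $\beta=\exp(-Nd\epsilon^2/(2\Lambda))$.

The Frobenius norm of a matrix with $d$ independent $\mathcal N(0,\Sigma)$ columns has second moment $d\operatorname{tr}\Sigma$ and variance at most $\operatorname{tr}\Sigma$. Apply this to each row of $\Pi w$ for $C$, and to all of $\Pi w$ for $\Xi$. We obtain
$$f[X]\sqrt{d-1}\le\mathbb E_{\gamma_X}f\le f[X]\sqrt d.$$
The same statements hold for $X'$.

Take $\theta=(f[X']+\epsilon)\sqrt d$. Under $\gamma_{X'}$, we have $f\le\theta$ except with probability $\beta$. Since $f[X]\le\sqrt\Lambda$ and $d\ge\sqrt\Lambda/\epsilon$,
$$\mathbb E_{\gamma_X}f\ge f[X]\sqrt d-\sqrt{\Lambda/d}\ge\kappa\theta+\epsilon\sqrt d.$$
So under $\gamma_X$, we have $f\ge\kappa\theta$ except with probability $\beta$. Put $\xi=\delta+\beta$. The test answers HIGH with probability at least $1-\xi$ under $\gamma_X$, and at most $\xi$ under $\gamma_{X'}$.

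For fixed coins, the HIGH region $E$ is a disjoint union of at most $2^b$ local sets. Theorem 1 and convexity give
$$\gamma_{X'}(E)\ge2^{-b(K-1)}\gamma_X(E)^K.$$
If $\xi\le1/2$, averaging over the coins and applying Jensen's inequality gives $\xi\ge2^{-b(K-1)}(1-\xi)^K\ge2^{-(b+1)K}$. This is (2). If $\xi>1/2$, the right side of (2) is negative. ∎

### C. PROOF OF THEOREM 2

*(a)* Algorithm 1 has the stated cost and answers HIGH whenever $f(w)\ge\kappa$. Suppose $f(w)\le1$. All distances are then at most $NC(w)\le N$, so there is no overflow.

Let $v$ fit the reported cells. Define $Z_{ij}=(\|w_i-w_j\|^2-\|v_i-v_j\|^2)/2$ on the edges of $H$, and $Z_{ij}=0$ elsewhere. Then $\zeta=\|Z\|\le\eta^2/4$.

Append new coordinates to $w$ with Gram matrix $\zeta I+Z$, and to $v$ with Gram matrix $\zeta I$. The resulting snapshots $\tilde w,\tilde v$ have equal distances on every edge of $H$. Appending coordinates cannot decrease $f$, and the part appended to $w$ has $f\le\Xi\le\sqrt\zeta$. Hence
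$$f(v)\le f(\tilde v)\le\kappa_f f(\tilde w)\le\kappa_f(1+\eta/2)<\kappa.$$
The second inequality also holds if $f(\tilde w)=0$, because $H$ is connected. So the answer is LOW.

*(b)* Choose $w,v$ as in Definition 1 with $f(w)>\kappa f(v)$. Let $P,P'$ be their matrices of squared distances, and put
$$X=M\mathbf 1\mathbf 1^{\mathsf T}-P/2+2sI,\qquad X'=M\mathbf 1\mathbf 1^{\mathsf T}-P'/2+2sI.$$
These agree on the diagonal and on the edges of $H$. Moreover,
$$\Pi X\Pi=\Pi ww^{\mathsf T}\Pi+2s\Pi,$$
and likewise for $X'$ and $v$. For small $s>0$ we therefore have $f[X]>\kappa f[X']$, whatever the value of $M$.

The forms $X-sI$ and $X'-sI$ are positive definite on $\mathbf 1^\perp$. By the Schur complement, they are positive definite on $\mathbb R^N$ once $M$ is large. Now choose $\epsilon$ small and $\Lambda$ large enough for Lemma 1. All these choices are independent of $d$. Bound the sum in the denominator of (2) by twice its larger term to obtain the claim.

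*(c)* We use lattice rounding, as in distributed mean estimation [19]. Round every coordinate to the nearest multiple of $a=\eta/(2\sqrt d)$, obtaining $\hat w$. Each row moves by at most $\eta/4$, so $|f(\hat w)-f(w)|\le\eta/4$.

For each edge $ij$ of a spanning tree of $H$, its observer writes the integer vector $(\hat w_i-\hat w_j)/a$ in signed unary. This takes at most $2d\|w_i-w_j\|/\eta+3d$ bits. The tree edges have total length at most $hNC(w)$. If $f(w)\le1$, the reports therefore fit within $Nd(3+2h/\eta)$ bits.

If the reports do not fit in this budget, stop and answer HIGH. Otherwise the board determines $\hat w$ up to translation, and we compare $f(\hat w)$ with $1+\eta/2$.

With shared coins, first apply a common Gaussian projection to dimension $O(\eta^{-2}\log(N/\delta))$. By the Johnson–Lindenstrauss lemma [18], with probability at least $1-\delta$ it preserves all $N$ norms $\|w_i-\bar w\|$ within a factor $1\pm\eta/8$. A gap of $1+\Omega(\eta)$ remains, and the deterministic test applies. ∎

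### D. PROOF OF THEOREM 3

Let $\mathcal S$ be the space of symmetric matrices with zero row sums. Let $\mathcal L\subseteq\mathcal S$ be spanned by the matrices $(e_i-e_j)(e_i-e_j)^{\mathsf T}$ with $ij\in E(H)$. The admissible $W$ are exactly the matrices $I-L$ with $L\in\mathcal L$. Thus $\alpha^*$ is the distance from $\Pi$ to $\mathcal L$. A small multiple of the Laplacian of $H$ shows that $\alpha^*<1$.

For an optimal $W$, we have $(1-\alpha^*)\Pi\preceq I-W\preceq(1+\alpha^*)\Pi$. Since $\ell(w)=\operatorname{tr}(w^{\mathsf T}(I-W)w)/N$,
$$(1-\alpha^*)\,\Xi^2\le\ell\le(1+\alpha^*)\,\Xi^2.\tag{7}$$
The value of $\ell$ depends only on distances along $H$. This proves "$\le$" in (3), and equality if $\alpha^*=0$.

Let $\alpha^*>0$. The dual of the spectral norm on $\mathcal S$ is the trace norm. By the Hahn–Banach theorem, there is $Y\in\mathcal S$ of trace norm $1$, orthogonal to $\mathcal L$, with $\operatorname{tr}Y=\alpha^*$.

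The positive and negative parts $Y_\pm$ are Gram matrices of centered snapshots. These snapshots have equal distances along $H$, because $Y\perp\mathcal L$. They satisfy $\Xi^2=\operatorname{tr}Y_\pm/N=(1\pm\alpha^*)/(2N)$. This proves (3).

Now consider Algorithm 2. Since $|W_{ij}|\le\|W\|=1$, each share is at most $N^{-1}\sum_{i<j}\|w_i-w_j\|^2=N\Xi^2$ in absolute value. Overflow therefore implies $\Xi>1$.

Fewer than $N^2$ observers report, so the total rounding error is at most $\eta/2$. By (7), $\Xi\le1$ gives $\ell\le1+\alpha^*$, while $\Xi\ge\kappa$ gives $\ell\ge1+\alpha^*+2\eta$. The test is correct, and each report has $O(N^3/\eta)$ possible values. ∎

### E. PROOF OF THEOREM 4

*Lower bounds.* Clearly $\kappa_C\ge1$. If $H$ is not complete, take a partition attaining $\Gamma$. Let $w(x,y)$ equal $x$ on $U_1$, $y$ on $U_2$, and $0$ on $S$. Direct calculation and the triangle inequality give
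$$C(w(x,x))\le\frac{2|S|}N\|x\|,\qquad C(w(x,y))\ge\frac{\Gamma|S|}N\|x-y\|.$$
For $x\ne0$, the snapshots $w(x,-x)$ and $w(x,x)$ have equal distances along $H$. Hence $\kappa_C\ge\Gamma$.

Take a maximal $1$-separated subset of the ball of radius $2$ in $\mathbb R^d$. Unit balls around its points cover that ball, so it has at least $2^d$ points. Put $\theta=4|S|/N$ and let $\kappa\le\Gamma/4$. For distinct points $x,y$ of the set, $w(x,x)$ requires LOW and $w(x,y)$ requires HIGH.

No view meets both $U_1$ and $U_2$. If $w(x,x)$ and $w(y,y)$ produced the same board, then $w(x,y)$ would produce it too, a contradiction. There are thus at least $2^d$ boards, so $b\ge d$.

*Upper bound.* Let $w,v$ have equal distances along $H$, and put $\varrho_i=\|v_i-\bar v\|$. On each edge, $\|w_i-w_j\|\le\varrho_i+\varrho_j$. Let $u_{ij}$ be the unit direction of $w_i-w_j$, or zero if the models coincide. For a standard Gaussian vector $g$, set
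$$x_i=\langle g,w_i\rangle,\qquad\sigma_i=\varrho_i\max_{j:\,ij\in E(H)}|\langle g,u_{ij}\rangle|.$$
Then $\mathbb E\sigma_i\le\varrho_i\sqrt{2\ln(2h)}$. The intervals $[x_i-\sigma_i,x_i+\sigma_i]$ of adjacent servers intersect.

For real $t$, let $S^t$ be the set of servers whose intervals contain $t$. It separates the servers whose intervals lie to the left of $t$ from those whose intervals lie to the right. Therefore
$$\min\big\{\#\{i:x_i\le t\},\ \#\{i:x_i>t\}\big\}\le(1+\Gamma)|S^t|.$$
Integrating over $t$ gives $\sum_i|x_i-m|\le2(1+\Gamma)\sum_i\sigma_i$, where $m$ is a median of the $x_i$. Also $\sum_i|x_i-\bar x|\le2\sum_i|x_i-m|$. Taking expectations yields
$$\sqrt{2/\pi}\,C(w)\le4(1+\Gamma)\sqrt{2\ln(2h)}\,C(v),$$
which proves (4). ∎

### F. PROOF OF THEOREM 5

Put $n=2r$ and $\rho=2\sqrt{\Delta-1}$. Let $B$ be the adjacency matrix of $G$, and $T_n$ the Chebyshev polynomial. Then
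$$T:=T_n(\Delta/\rho)=\frac{(\Delta-1)^r+(\Delta-1)^{-r}}2,\qquad\frac{T+1}{T-1}=\kappa_0^2.$$

*(b)* The matrix $W=T_n(B/\rho)/T$ is admissible for $G^{2r}$ and satisfies $\|W-J\|\le1/T$. Apply Theorem 3.

*(a)* The upper bound is Theorem 2(c), since $h+1\le\Delta^{2r+1}$. For the lower bound, we construct matrices for Lemma 1 whose parameters do not depend on $N$.

*Step 1: Two measures.* Let $x_j=\rho\cos(j\pi/n)$ for $0\le j\le n$. Lagrange interpolation gives $p(\Delta)=\sum_j\lambda_jp(x_j)$ for all polynomials of degree at most $n$. Since $\Delta>x_0>\dots>x_n$, the sign of $\lambda_j$ is $(-1)^j$. Taking $p=1$ and $p=T_n(\cdot/\rho)$ shows that $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|=T$.

Let $\mu_+$ put mass $|\lambda_j|$ at $x_j$ for even $j$, and let $\mu_-$ do so for odd $j$. Their total masses are $(T\pm1)/2$, and
$$\int p\,d\mu_+=\int p\,d\mu_-+p(\Delta)\qquad(\deg p\le n).\tag{8}$$

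*Step 2: Polynomial densities.* Let $B_\infty$ be the adjacency operator of the infinite $\Delta$-regular tree. Its spectral measure $\mu$ at a vertex is a probability measure with support $[-\rho,\rho]$ [20]. Fix $a>0$ so small that
$$\frac{(T+1)/2+a}{(T-1)/2+a}>\kappa^2.\tag{9}$$

We claim that there are polynomials $P_\pm$, positive on $[-\Delta,\Delta]$, such that $P_\pm\,d\mu$ and $\mu_\pm+a\mu$ have the same moments through degree $n$.

Replace each atom of $\mu_\pm$ by a narrow, continuous, nonnegative density with respect to $\mu$. Approximate the sum of these densities uniformly on $[-\Delta,\Delta]$ by a polynomial, and add $a$. This gives a polynomial that is at least $3a/4$ on the interval and has arbitrarily small moment errors.

The matrix $\big(\int x^{i+j}d\mu\big)_{0\le i,j\le n}$ is invertible. So a polynomial of degree at most $n$, depending linearly on the errors, removes them exactly. If the errors are small enough, this correction is smaller than $a/2$ in absolute value on $[-\Delta,\Delta]$. The claim follows.

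*Step 3: The covariances.* Put
$$X=P_+(B),\qquad X'=P_-(B)+\mathbf 1\mathbf 1^{\mathsf T}.$$
Let $y_\pm(j)$ be the entry of $P_\pm(B_\infty)$ between vertices at distance $j$. If the girth is large compared with $n$ and $\deg P_\pm$, counting walks shows that $P_\pm(B)$ has these same entries at distances $j\le n$.

Let $p_j$ be the degree-$j$ polynomial for which $p_j(B_\infty)$ is the distance-$j$ adjacency operator of the tree. It is given by $p_0=1$, $p_1=x$, $p_2=x^2-\Delta$, and $p_{j+1}=xp_j-(\Delta-1)p_{j-1}$ for $j\ge2$. The number $p_j(\Delta)>0$ is the size of a sphere of radius $j$. Evaluating a diagonal entry of $p_j(B_\infty)P_\pm(B_\infty)$ gives
$$\int p_jP_\pm\,d\mu=p_j(\Delta)\,y_\pm(j).$$
By (8), $y_+(j)=y_-(j)+1$ for $0\le j\le n$. Hence $X$ and $X'$ agree on the diagonal and on the edges of $H$.

*Step 4: The bound.* Let $s$ and $\Lambda$ be the smallest and largest values taken by $P_+$ and $P_-$ on $[-\Delta,\Delta]$. Then $X,X'\succeq sI$. Each of $X-X'$, $\Pi X\Pi$ and $\Pi X'\Pi$ is at most $\Lambda I$. Also $\chi\le\Delta^{2r+1}$, so $K$ is bounded independently of $G$.

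The matrices $\Pi X\Pi$ and $\Pi X'\Pi$ have constant diagonals. For either metric, this gives
$$f[X]^2=\frac{T+1}2+a-\frac{P_+(\Delta)}N,\qquad f[X']^2=\frac{T-1}2+a-\frac{P_-(\Delta)}N.$$
We have $N\ge g_0$. By (9), for large $g_0$ the gap condition of Lemma 1 holds with some $\epsilon>0$ depending only on $\Delta,r,\kappa$. Taking $\delta=0$ in (2) gives
$$b\ge\frac{\epsilon^2}{2\Lambda K\ln2}\,Nd-1.$$
Enlarging $d_0$ absorbs the last term. ∎
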